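\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\inte}{\operatorname{int}}

\title{A Direct Proof of Cone Separation and Sublinear Scalarization\\ under the Strict Separation Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main cone separation theorem of Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese, and hence of their sublinear scalarization of $\cQ$-minimal points in normed spaces. The proof places two Bishop--Phelps cones, one closed and one open, between the given cones. Every assertion of the theorem is then read from one chain of inclusions. The hypotheses and conclusions are the original ones, and the only theorem quoted is the Hahn--Banach separation of a point from a closed convex set.
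\end{abstract}

\section{Introduction}

Proper efficient points of a nonconvex set need not minimize a positive linear functional, so their scalarization calls for nonlinear functions. In \cite{Ha}, Ha treated many kinds of proper efficiency as instances of one notion, $\cQ$-minimality. In \cite{Kas}, Kasimbeyli separated cones in reflexive Banach spaces by functions of the form $f+\alpha\|\cdot\|$, whose zero sublevel sets are the cones of Bishop and Phelps \cite{BP}. In \cite{GMP}, Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese brought these two approaches together in arbitrary normed spaces by means of the strict separation property (SSP). Their main separation result is \cite[Theorem~3.3]{GMP}. It yields the scalarization of $\cQ$-minimal points \cite[Theorem~3.6]{GMP} and their necessary conditions for proper and approximate proper efficiency. In this note, we give a simpler proof of both theorems.

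The proof in \cite{GMP} goes through a preliminary separation theorem, \cite[Theorem~3.1]{GMP}. For a fixed $\alpha$, a strict inequality is carried from the first cone to its convex hull, and then to the closure of that hull. The last step is an argument by contradiction with a sequence and a second parameter. After that, the second cone is shown to be solid, and another argument by contradiction carries the opposite inequality from its boundary to its complement.

Related separation theories are developed in \cite{GKT1,GKT2,GGMT}, and the closest to this note is \cite{GGMT}. There, formula (11) records that the non-strict inequality $f\geq\alpha\|\cdot\|$ passes to closed convex hulls, and Lemma~2.5 locates a Bishop--Phelps cone on one side of the boundary of another cone. That lemma rests on a lemma about segments and on a description of the interior and boundary of Bishop--Phelps cones. In $\R^N$, \cite[Lemma~2.6]{PKFY} passes from the boundary of a closed cone to the whole cone by using the convexity of a strict sublevel set. The interpolation of a Bishop--Phelps cone between a cone and a dilation of it appears in \cite[Theorems~3.12 and~3.13]{GM}, where it is deduced from the results of \cite{GMP}.

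Our basic tools, linear separation and the connectedness of convex sets, come from these works. The simplification is to work with the two endpoints of the interval of parameters, and to leave $\alpha$ aside until the end. The upper endpoint defines a closed convex cone, which contains the closed convex hull of the first cone automatically. The lower endpoint defines an open convex cone, which misses the boundary of the second cone and therefore lies in its interior. This removes the preliminary theorem, the limit argument, the separate proof of solidness and both arguments by contradiction. Nor is there any need to identify the interior or boundary of a Bishop--Phelps cone.

Section~\ref{sec:notation} fixes the terminology. Section~\ref{sec:main} contains the proof of the separation theorem (Theorem~\ref{thm:sep}), the other separation results of \cite{GMP} as by-products (Corollary~\ref{cor:equiv}), and the scalarization theorem (Theorem~\ref{thm:scal}).

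\section{Notation and basic definitions}\label{sec:notation}

We keep the notation of \cite{GMP}. Thus $X$ is a real normed space with dual $X^*$, origin $0_X$, closed unit ball $B_X$ and unit sphere $S_X$. For $A\subset X$, the symbols $\overline A$, $\inte(A)$, $\bd(A)$, $\co(A)$ and $\cco(A)$ stand for its closure, interior, boundary, convex hull and closed convex hull, and $A_0:=A\cup\{0_X\}$.

A \emph{cone} is a set $\cC$ with $\{0_X\}\subsetneq\cC\subsetneq X$ and $\lambda\cC\subset\cC$ for all $\lambda\geq0$. It need not be convex or closed. Multiplication by $\lambda>0$ is a homeomorphism of $X$ mapping $\cC$ onto itself, so it also preserves $\bd(\cC)$. An \emph{open cone} is an open set $\cQ$ for which $\cQ_0$ is a cone. With a cone $\cC$ we associate the non-empty bounded convex sets
\[
\cC_\wedge:=\co(\cC\cap S_X),\qquad \cC_\vee:=\co\bigl((\bd(\cC)\cap S_X)_0\bigr),
\]
and the augmented dual cone
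\[
\cC^{a\#}_+:=\{(f,\alpha)\in X^*\times(0,\infty)\colon f(x)>\alpha\|x\|\text{ for all }x\in\cC\setminus\{0_X\}\}.
\]
The definition in \cite{GMP} also asks that $f>0$ on $\cC\setminus\{0_X\}$, which follows from the displayed inequality.

We use the Hahn--Banach theorem in the following form \cite[Theorem~3.4(b)]{Rudin}: \emph{if $D\subset X$ is non-empty and convex and $0_X\notin\overline D$, then $\inf_D f>0$ for some $f\in X^*$.}

\section{Separation of cones and scalarization for $\cQ$-minimal points}\label{sec:main}

We first recall the separation property from \cite{GMP}, a variant of \cite[Definition~4.1]{Kas}.

\begin{definition}
A pair $(\cC,\cK)$ of cones in a normed space $X$ has the \emph{strict separation property} (SSP) if $0_X\notin\overline{\cC_\wedge-\cK_\vee}$.
\end{definition}

The next result is \cite[Theorem~3.3]{GMP}.

\begin{theorem}\label{thm:sep}
Let $(\cC,\cK)$ be a pair of cones with SSP in a normed space $X$, and suppose that $\cco(\cC)\cap\cK\neq\{0_X\}$. Then $\inte(\cK)\neq\emptyset$, and there are $f\in X^*$ and $0<\delta_1<\delta_2$ such that, for each $\alpha\in(\delta_1,\delta_2)$, we have $(f,\alpha)\in\cC^{a\#}_+$ and
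\[
f(x)+\alpha\|x\|<0<f(y)+\alpha\|y\|
\]
for all non-zero $x\in-\cco(\cC)$ and all non-zero $y\in X\setminus\inte(-\cK)$.
\end{theorem}

\begin{proof}
The Hahn--Banach theorem, applied to $\cC_\wedge-\cK_\vee$, gives $f\in X^*$ and numbers $\delta_1,\delta_2$ with $\sup_{\cK_\vee}f<\delta_1<\delta_2<\inf_{\cC_\wedge}f$. Here $\delta_1>0$ because $0_X\in\cK_\vee$. The sets
\[
F:=\{z\in X\colon f(z)\geq\delta_2\|z\|\},\qquad U:=\{z\in X\colon f(z)>\delta_1\|z\|\}
\]
are convex, since the norm is convex, and $F$ is closed. By positive homogeneity, $F$ contains $\cC$, hence also $\cco(\cC)$, and $U$ misses $\bd(\cK)$. Being connected, $U$ lies in one of the disjoint open sets $\inte(\cK)$ and $\inte(X\setminus\cK)$.

Now $U$ contains $F\setminus\{0_X\}$, which meets $\cK$ by hypothesis. Therefore
\begin{equation}\label{eq:chain}
\cco(\cC)\setminus\{0_X\}\ \subset\ F\setminus\{0_X\}\ \subset\ U\ \subset\ \inte(\cK).
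\end{equation}
In particular, $\inte(\cK)\neq\emptyset$. For $\alpha$, $x$, $y$ as in the statement, \eqref{eq:chain} gives $-x\in F$ and $-y\notin U$, so
\begin{equation}\label{eq:est}
f(x)+\alpha\|x\|\leq(\alpha-\delta_2)\|x\|<0<(\alpha-\delta_1)\|y\|\leq f(y)+\alpha\|y\|.
\end{equation}
For $x\in-\cC$, the left half of \eqref{eq:est} shows that $(f,\alpha)\in\cC^{a\#}_+$.
\end{proof}

The first paragraph of this proof uses SSP alone. It also gives the remaining separation results of \cite{GMP}, namely Theorem~3.1 and Corollaries~3.2 and~3.4 there. We record them, although they are not needed for scalarization.

\begin{corollary}\label{cor:equiv}
For cones $\cC$ and $\cK$ in a normed space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] The pair $(\cC,\cK)$ has SSP.
\item[(ii)] There are $f\in X^*$ and $0<\delta_1<\delta_2$ such that, for each $\alpha\in(\delta_1,\delta_2)$, we have $(f,\alpha)\in\cC^{a\#}_+$ and $f+\alpha\|\cdot\|>0$ on $\bd(-\cK)\setminus\{0_X\}$.
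\item[(iii)] Assertion {\rm(ii)} holds with the further requirement that $f+\alpha\|\cdot\|<0$ on $(-\cco(\cC))\setminus\{0_X\}$.
\item[(iv)] The pair $(\cco(\cC),\cK)$ has SSP.
\end{itemize}
When they hold, $\cco(\cC)\setminus\{0_X\}$ lies either in $\inte(\cK)$ or in $\inte(X\setminus\cK)$.
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(iii) and (iv). Take $f,\delta_1,\delta_2,F,U$ as above. Since $\cco(\cC)\subset F$ and $U\cap\bd(\cK)=\emptyset$, the inequalities \eqref{eq:est} hold for non-zero $x\in-\cco(\cC)$ and non-zero $y\in\bd(-\cK)$. This is (iii). Also, $\cco(\cC)\subset F\neq X$ and $f\geq\delta_2-\delta_1$ on $(\cco(\cC))_\wedge-\cK_\vee$, which gives (iv). The final assertion follows from $\cco(\cC)\setminus\{0_X\}\subset U$.

(iii)$\Rightarrow$(ii) and (iv)$\Rightarrow$(i) are immediate.

(ii)$\Rightarrow$(i). Choose $\alpha<\beta$ in $(\delta_1,\delta_2)$. Then $f>\beta$ on $\cC\cap S_X$ and $f<\alpha$ on $(\bd(\cK)\cap S_X)_0$. By linearity and continuity, $f\geq\beta-\alpha>0$ on $\overline{\cC_\wedge-\cK_\vee}$.
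\end{proof}

We turn to the notion of minimality from \cite{Ha}.

\begin{definition}
Given an open cone $\cQ$ and a set $A$ in a normed space, a point $x_0\in A$ is \emph{$\cQ$-minimal} for $A$ if $(A-x_0)\cap(-\cQ)=\emptyset$.
\end{definition}

The following result is \cite[Theorem~3.6]{GMP}, with the growth of the scalar function made explicit. There $\cC$ is the ordering cone, but its convexity and pointedness are not needed.

\begin{theorem}\label{thm:scal}
Let $\cC$ be a cone and $\cQ$ an open cone in a normed space $X$, such that $\cC\cap\cQ\neq\emptyset$ and $(\cC,\cQ_0)$ has SSP. Then there are $(f,\alpha)\in\cC^{a\#}_+$ and $\eta>0$ such that, whenever $x_0$ is $\cQ$-minimal for a set $A\subset X$,
\[
f(x-x_0)+\alpha\|x-x_0\|\geq\eta\|x-x_0\|\qquad\text{for all }x\in A.
\]
In particular, $x_0$ is the only minimizer over $A$ of the function on the left.
\end{theorem}

\begin{proof}
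We have $0_X\notin\cQ$, since otherwise $\cQ_0$ would contain a ball about the origin and would equal $X$. So $\cC\cap\cQ_0\neq\{0_X\}$, and \eqref{eq:est} holds for $\cK:=\cQ_0$. Fix $\alpha\in(\delta_1,\delta_2)$ and put $\eta:=\alpha-\delta_1$. If $x\in A\setminus\{x_0\}$, then $y:=x-x_0\notin-\cQ_0$, and the right half of \eqref{eq:est} is the required inequality. For $x=x_0$, both sides vanish.
\end{proof}

Finally, we check that the appeal to linear separation, which the proof in \cite{GMP} also makes, cannot be avoided.

\begin{remark}\label{rem:HB}
We used the Hahn--Banach theorem only for a bounded convex set, and that case is itself an instance of Theorem~\ref{thm:sep}. Indeed, let $D$ be a non-empty bounded convex subset of a normed space $Y$ with $0_Y\notin\overline D$. After scaling, $D\subset B_Y$. Give $X:=Y\times\R$ the maximum norm and put
\[
L:=\{0_Y\}\times[0,\infty),\qquad \cC:=\{t(d,1)\colon t\geq0,\ d\in D\},\qquad \cK:=(X\setminus L)_0 .
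\]
Then $\cC\subset\cK$ and $\bd(\cK)=L$. The sets $\cC_\wedge=D\times\{1\}$ and $\cK_\vee=\{0_Y\}\times[0,1]$ are at positive distance, so the theorem applies. For $\alpha<\beta$ in $(\delta_1,\delta_2)$, it gives $f(d,1)>\beta$ for all $d\in D$ and, with $y=(0_Y,-1)$, also $f(0_Y,1)<\alpha$. Hence $f(\cdot,0)\in Y^*$ exceeds $\beta-\alpha$ on $D$.
\end{remark}

\section{Conclusions}

The main separation theorem of \cite{GMP} reduces to the chain \eqref{eq:chain}. After one linear separation, its three inclusions follow from the definition of the closed convex hull, the inequality $\delta_1<\delta_2$, and the connectedness of a convex set, respectively. The space may be incomplete, and the cones may be neither closed nor convex. The applications in \cite{GMP} to nine kinds of proper efficient points, and to approximate Benson and Henig proper efficient points, can therefore be based on this proof without change.

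\begin{thebibliography}{99}

\bibitem{BP} E.~Bishop, R.~R.~Phelps, The support functionals of a convex set, in: \emph{Convexity}, Proc. Sympos. Pure Math. VII, Amer. Math. Soc., 1963, 27--35.

\bibitem{GGMT} F.~Garc\'ia-Casta\~no, C.~G\"unther, M.~A.~Melguizo-Padial, C.~Tammer, On relationships between symmetric and non-symmetric cone separation based on Bishop--Phelps separating cones in real normed spaces, arXiv:2503.10184, version of March 2025.

\bibitem{GM} F.~Garc\'ia-Casta\~no, M.~A.~Melguizo-Padial, Existence and density theorems of Henig global proper efficient points, arXiv:2401.10103.

\bibitem{GMP} F.~Garc\'ia-Casta\~no, M.~A.~Melguizo-Padial, G.~Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, \emph{Math. Methods Oper. Res.} 97 (2023), 367--382; arXiv:2401.07352.

\bibitem{GKT1} C.~G\"unther, B.~Khazayel, C.~Tammer, Nonlinear cone separation theorems in real topological linear spaces, arXiv:2212.06293.

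\bibitem{GKT2} C.~G\"unther, B.~Khazayel, C.~Tammer, Nonlinear strict cone separation theorems in real normed spaces, arXiv:2303.06392.

\bibitem{Ha} T.~X.~D.~Ha, Optimality conditions for several types of efficient solutions of set-valued optimization problems, in: \emph{Nonlinear Analysis and Variational Problems}, Springer, 2010, Chapter~21.

\bibitem{Kas} R.~Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, \emph{SIAM J. Optim.} 20 (2010), 1591--1619.

\bibitem{PKFY} J.-W.~Peng, R.~Kasimbeyli, F.~Flores-Baz\'an, J.-C.~Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.

\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\end{thebibliography}

\end{document}
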